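\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\GE}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\WW}{\mathcal W}
\newcommand{\Lii}{L^2_\pi}
\newcommand{\en}{\mathfrak E}
\newcommand{\loss}{\mathcal E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\enorm}[1]{\lVert#1\rVert_{\WW}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Cx}{\mathrm C}
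\newcommand{\Wx}{\mathrm W}
\newcommand{\Ix}{\mathrm I}
\newcommand{\ECx}{\widehat{\mathrm C}}
\newcommand{\EWx}{\widehat{\mathrm W}}
\newcommand{\EGx}{\widehat{\mathrm G}}
\newcommand{\ef}{\widehat f}
\newcommand{\el}{\widehat\lambda}

\title{Unbiased Spectra from Biased Data:\\ A Short Proof via the Projected Resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Devergne, Kostic, Parrinello and Pontil that the eigenpairs of a Langevin generator can be learned from biased simulations when the representation error of the dictionary vanishes. We give a short proof from the spectral theorem, the max--min formula and the law of large numbers. It needs no concentration inequality, no analysis of the risk, and no boundedness of the features or of the bias. Read literally, the original statement is false, as we show for the Ornstein--Uhlenbeck process, so we prove it in corrected form. All computed eigenpairs are accurate on the scale of the resolvent, and any prescribed number of leading ones are accurate on the scale of the generator. The limit is the part of the spectrum that the dictionary spans, which is all of it unless an eigenfunction is orthogonal to every feature. The same lemma gives a brief proof of the companion theorem on the neural network loss, with a corrected exponent.
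\end{abstract}

\section{Introduction}
The slow transitions of a molecular system are described by the leading eigenpairs of the generator of its Langevin dynamics. Such transitions are rarely seen in a direct simulation, so in practice one adds a known bias to the potential. The resulting data follow a different law, and the spectrum of the original system has to be recovered from them.

Devergne, Kostic, Parrinello and Pontil \cite{DKPP} do this by reweighting two covariance matrices and regressing the resolvent of the generator on a dictionary of functions. Their main result \cite[Theorem 1]{DKPP} asserts that the estimated eigenpairs are consistent if a representation error $\rho$ tends to zero. Its proof splits a risk into three terms and bounds the random one with concentration inequalities from \cite{KLHDP}. It then controls the distortion between two norms and applies a spectral bound of \cite{KLHDP}, which rests on the Davis--Kahan theorem.

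Later work treats neighboring questions. Finite-sample bounds for biased data are obtained in \cite{LITL}, for bounded features and bias, with the distance to the leading invariant subspace in place of $\rho$. Consistency of estimators built from time-lagged data is studied in \cite{Toeplitz}, and \cite{Xu} relates the invariance defect of a subspace to its distance from an invariant subspace of a transfer operator. We know of no other proof of the theorem of \cite{DKPP} under its own hypothesis on $\rho$.

Our argument borrows two classical ideas. From finite element theory \cite{BO,Boffi} we take the Galerkin solution operator, that is, the resolvent followed by the energy projection, and the fact that compactness makes it converge in norm. Eigenvalues then converge by the max--min formula, as in \cite{tEM}. From the analysis of extended dynamic mode decomposition \cite{KM,LLLK} we take the order of limits: for a fixed dictionary, the law of large numbers handles the data. What joins these ideas to \cite{DKPP} is the observation that $\rho\to0$ makes the closed span of the dictionary invariant under the resolvent.

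\medskip\noindent{\bf Contributions~~}
{\bf 1)} We prove the consistency theorem in three short steps, for features of finite energy and stationary ergodic data; {\bf 2)} We show by counterexamples that its printed wording has to be corrected, and where; {\bf 3)} We derive the guarantee for the neural network loss \cite[Theorem 2]{DKPP} by completing a square.

\medskip\noindent{\bf Paper organization~~}
Section \ref{sec:setting} fixes the setting and Section \ref{sec:estimator} recalls the estimator. Section \ref{sec:results} states the results and compares them with those of \cite{DKPP}. Complete proofs are in the appendix, that of the main theorem in Appendix \ref{app:regression}.

\section{Langevin dynamics and biased data}\label{sec:setting}
This section collects the two identities on which the proofs rest.

\medskip\noindent{\bf Generator and resolvent~~}
The equation $dX_t=-\nabla U(X_t)dt+\sqrt{2/\beta}\,dW_t$ has invariant probability measure $\pi\propto e^{-\beta U}$. We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $\Lii$. Angles, orthogonality and operator norms refer to $\Lii$ unless we say otherwise. Fix $\eta>0$. The \emph{energy space} $\WW$ is the Sobolev space $H^{1,2}_\pi$ with inner product
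\[
\en[f,g]=\EE_\pi\big[\eta fg+\beta^{-1}\nabla f\cdot\nabla g\big],
\qquad\text{so that}\qquad \enorm{f}^2\ge\eta\norm{f}^2 .
\]
The generator $\GE=-\nabla U\cdot\nabla+\beta^{-1}\Delta$ is self-adjoint on $\Lii$, and $\en$ is the form of $\eta I-\GE$. In other words, the resolvent $R=(\eta I-\GE)^{-1}$ maps $\Lii$ into $\WW$ and
\begin{equation}\label{eq:weak}
\en[Rf,g]=\ip{f,g},\qquad f\in\Lii,\ g\in\WW .
\end{equation}
As in \cite{DKPP}, the spectrum is assumed to be discrete, that is, $R$ is compact. There is then an orthonormal basis of eigenfunctions, $\GE f_i=\lambda_if_i$ with $0=\lambda_1\ge\lambda_2\ge\cdots$, and
\begin{equation}\label{eq:evd}
R=\textstyle\sum_{i\ge1}\mu_i\,f_i\otimes f_i,\qquad \mu_i=(\eta-\lambda_i)^{-1}.
\end{equation}
We set $F_i=\spn\{f_k:\lambda_k=\lambda_i\}$ and $\gap_i=\min\{\abs{\mu_k-\mu_i}:\mu_k\ne\mu_i\}$. Note that $0<\gap_i<\mu_i$.

\medskip\noindent{\bf Biased simulations~~}
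A known bias $V$ changes the invariant probability measure to $\pi'\propto e^{-\beta(U+V)}$. With $w=e^{\beta V}$ and $\overline w=\EE_{\pi'}[w]\in(0,\infty)$, we have
\begin{equation}\label{eq:reweight}
\EE_{\pi'}[wg]=\overline w\,\EE_\pi[g],\qquad g\in L^1_\pi .
\end{equation}
The data $x'_1,x'_2,\dots$ are i.i.d.\ with law $\pi'$ or, more generally, form a stationary ergodic sequence with marginal $\pi'$.

\section{Generator regression}\label{sec:estimator}
We now recall the estimator of \cite{DKPP}. A \emph{dictionary} is a sequence $z_1,z_2,\dots\in\WW$, linearly independent as in the original proof. Given $m$, let $z=(z_1,\dots,z_m)^\top$ and $\HH_m=\spn(z_1,\dots,z_m)$, and let $\HH_\infty$ be the closure of $\bigcup_m\HH_m$ in $\WW$. For a closed subspace $\KK\subseteq\WW$, let $P_\KK$ be the $\en$-orthogonal projector onto $\KK$. The \emph{representation error} of \cite{DKPP}, with its Hilbert--Schmidt norm written out, is
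\[
\rho(\HH_m)=\textstyle\sum_{j\in[m]}\enorm{(I-P_{\HH_m})Rz_j}^2,\qquad [m]=\{1,\dots,m\}.
\]
The Gram matrices $\Cx=(\ip{z_i,z_j})_{i,j\in[m]}$ and $\Wx=(\en[z_i,z_j])_{i,j\in[m]}$ are estimated, up to the factor $\overline w$, by
\begin{equation}\label{eq:emp}
\ECx_{ij}=\frac1n\sum_{\ell\in[n]}[wz_iz_j](x'_\ell),\qquad
\EWx_{ij}=\frac1n\sum_{\ell\in[n]}\big[w\,(\eta z_iz_j+\beta^{-1}\nabla z_i\cdot\nabla z_j)\big](x'_\ell).
\end{equation}
In \cite{DKPP} the second matrix is written as the empirical energy of $\sqrt w z_i$ and $\sqrt w z_j$. The weight is not to be differentiated there, since the original proof uses $\EE\,\EWx=\overline w\,\Wx$.

For $\gamma>0$, the ridge estimator is $\EGx=(\EWx+\eta\gamma\Ix)^{-1}\ECx$. It is similar to a positive semidefinite matrix, so it has eigenpairs $(\nu_i,v_i)_{i\in[m]}$ with $\nu_1\ge\dots\ge\nu_m\ge0$. The eigenpairs of $\GE$ are estimated by $\el_i=\eta-1/\nu_i$ and $\ef_i=z^\top v_i$.

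\section{Spectral consistency from biased simulations}\label{sec:results}
We first treat a prescribed dictionary, and then the loss used to learn one.

\medskip\noindent{\bf Consistency of generator regression~~}
The following is our form of \cite[Theorem 1]{DKPP}.

\begin{theorem}\label{thm:main}
Suppose that $\rho(\HH_m)\to0$ and that no eigenfunction of $\GE$ is orthogonal to all the $z_j$. Let $\varepsilon,\delta>0$ and $r\in\N$. For every large enough $m$ there are $n_0\in\N$ and $\gamma_0>0$ such that, for $n\ge n_0$ and $0<\gamma\le\gamma_0$, with probability at least $1-\delta$,
\begin{align}
\abs{\nu_i-\mu_i}&\le\varepsilon, & \gap_i\,\sin\sphericalangle(\ef_i,F_i)&\le\varepsilon, &&\text{for all } i\in[m],\label{eq:all}\\
\abs{\el_i-\lambda_i}&\le\varepsilon, & \sin\sphericalangle(\ef_i,F_i)&\le\varepsilon, &&\text{for all } i\in[r].\label{eq:leading}
\end{align}
If only $\rho(\HH_m)\to0$ is assumed, then $\HH_\infty$ is the closed span of an orthonormal sequence of eigenfunctions of $\GE$, and the same conclusions hold with $(\lambda_i,f_i)$ listing these eigenpairs in decreasing order.
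\end{theorem}

For a simple eigenvalue, $\sphericalangle(\ef_i,F_i)$ is the angle between $\ef_i$ and $f_i$. For a multiple one, only the eigenspace is determined by $\GE$.

The proof, in Appendix \ref{app:regression}, follows the chain
\[
\EGx\ \xrightarrow[\ n\to\infty,\ \gamma\to0\ ]{}\ P_{\HH_m}R\ \xrightarrow[\ m\to\infty\ ]{}\ P_{\HH_\infty}R=\textstyle\sum_i\mu_i\,f_i\otimes f_i .
\]
The first arrow is the law of large numbers, the second is compactness, and the equality comes from $\rho\to0$. Although the projectors belong to the energy space, the operators $P_{\HH_m}R$ are self-adjoint on $\Lii$. The error can thus be estimated directly in the norm of the conclusion.

\medskip\noindent{\bf Comparison with the printed statement~~}
Theorem \ref{thm:main} drops the assumption that the features and their gradients are bounded, and it covers all large $m$ and $n$ and all small $\gamma$, in this order, instead of one triple. On the other hand, \cite{DKPP} asserts \eqref{eq:leading} with $r=m$, and labels the eigenpairs by the full spectrum without any orthogonality condition. We do not prove these two assertions, because both are false.

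\begin{proposition}\label{prop:counter}
Let $U(x)=x^2/2$ on $\R$ and $\beta=1$. For each of the following properties there is a dictionary in $C_c^\infty(\R)$ that has it and satisfies $\rho(\HH_m)\to0$.
\begin{enumerate}
\item[(i)] $\HH_\infty=\WW$, and yet, for every $m$, among any $m$ orthonormal eigenfunctions of $\GE$ there is one, $f$, with $\sin\sphericalangle(f,\HH_m)\ge1/2$.
\item[(ii)] The leading eigenfunction $f_1$ is orthogonal to every $\HH_m$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:counter}. By (i), when $\varepsilon<1/2$, no choice of $(m,n,\gamma)$ and no dataset gives \eqref{eq:leading} with $r=m$, even after relabeling. The number of eigenpairs must therefore be fixed before the size of the dictionary, which agrees with the stated aim of \cite{DKPP} of estimating the dominant ones. By (ii), $\rho\to0$ alone does not determine which eigenpairs are found. The printed conclusion, with $r=m$, does hold for a dictionary whose span is close enough to the leading invariant subspace, and the same proof gives it (Remark \ref{rem:learned}).

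\medskip\noindent{\bf Learning the dictionary~~}
Now let the features $z_1^\theta,\dots,z_m^\theta\in\WW$, not necessarily independent, and the numbers $\lambda_i^\theta\le0$ depend on network weights $\theta$. Let $\Cx,\Wx$ be the Gram matrices of these features, $\Lambda=\diag\big((\eta-\lambda^\theta_i)^{-1}\big)$ and $\alpha\ge0$. The loss minimized in \cite{DKPP} and its estimate from two independent batches are
\begin{align*}
\loss_\alpha(\theta)&=\tr\big[\Cx\Lambda\Wx\Lambda-2\Cx\Lambda+\alpha(\Cx-\Ix)^2\big],\\
\widehat\loss_\alpha(\theta)&=\tr\big[\tfrac12(\ECx_1\Lambda\EWx_2\Lambda+\ECx_2\Lambda\EWx_1\Lambda)-\widehat w_1\ECx_2\Lambda-\widehat w_2\ECx_1\Lambda+\alpha(\ECx_1-\widehat w_1\Ix)(\ECx_2-\widehat w_2\Ix)\big],
\end{align*}
where $\ECx_k,\EWx_k$ are the matrices \eqref{eq:emp} for batch $k$, and $\widehat w_k$ is the mean of $w$ over that batch.

\begin{theorem}\label{thm:dnn}
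With the eigenvalues of \eqref{eq:evd}, for every $\theta$,
\[
\EE\,\widehat\loss_\alpha(\theta)=\overline w^2\loss_\alpha(\theta)\ge-\overline w^2\textstyle\sum_{i\in[m]}(\eta-\lambda_i)^{-1}.
\]
If $\alpha>0$, equality holds if and only if the $z_i^\theta$ are orthonormal and, after reordering, $\lambda_i^\theta=\lambda_i$ and $\GE z_i^\theta=\lambda_iz_i^\theta$ for all $i\in[m]$.
\end{theorem}

The proof is in Appendix \ref{app:dnn} and needs no spectral gap. In \cite[Theorem 2]{DKPP} the bound is printed with $(\eta-\lambda_i)^{-2}$, while its proof has the first power. The first power is the right one for this loss: $m=1$, $z_1^\theta=1$ and $\lambda_1^\theta=0$ give $\loss_\alpha=-1/\eta$, which is less than $-1/\eta^2$ when $\eta>1$.

\section{Conclusions}
Consistency of generator learning from biased data follows from norm convergence of the projected resolvent. The bias enters only through the constant $\overline w$, which cancels, and the representation error serves only to make the limiting space invariant. A limitation, shared with the original statement, is that Theorem \ref{thm:main} gives no rate in $n$. Rates require further assumptions on the features and the bias, such as those of \cite{LITL}.

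\appendix
\section*{Appendix}
We list the textbook facts that we use, and then prove Theorem \ref{thm:main}, Theorem \ref{thm:dnn} and Proposition \ref{prop:counter}.

\section{Background}\label{app:background}
Averages of an integrable function along a stationary ergodic sequence converge almost surely to its mean (the law of large numbers, in Birkhoff's form). The eigenvalues of a matrix, counted with multiplicity, depend continuously on its entries. A compact self-adjoint operator has an orthonormal basis of eigenvectors (the spectral theorem). If such an operator $A$ is positive semidefinite, its $i$-th largest eigenvalue is given by the max--min formula
\[
\mu_i(A)=\max_{\dim S=i}\ \min_{f\in S,\ \norm f=1}\ip{f,Af}.
\]
For two such operators, this formula gives at once
\begin{equation}\label{eq:minmax}
\abs{\mu_i(A)-\mu_i(B)}\le\norm{A-B},\qquad\text{and}\qquad \mu_i(A)\le\mu_i(B)\ \text{ if }A\preceq B .
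\end{equation}

\section{Consistency of generator regression}\label{app:regression}
By \eqref{eq:weak}, $\enorm{Rf}^2=\ip{f,Rf}\le\norm f\,\norm{Rf}$. Applied to differences, this shows that $R$ is compact also as a map from $\Lii$ to $\WW$. Hence, by \eqref{eq:weak} again, its restriction to $\WW$ is compact, self-adjoint and positive definite for $\en$.

\begin{lemma}\label{lem:T}
For every closed subspace $\KK\subseteq\WW$, the operator $T_\KK=P_\KK R$ is compact and self-adjoint on $\Lii$, and $0\preceq T_\KK\preceq R$. Moreover $T_{\HH_m}(z^\top u)=z^\top\Wx^{-1}\Cx u$ for $u\in\R^m$, so the nonzero eigenvalues of $T_{\HH_m}$ are the $m$ eigenvalues of $\Wx^{-1}\Cx$.
\end{lemma}
\begin{proof}
Compactness is inherited from $R\colon\Lii\to\WW$. By \eqref{eq:weak}, $\ip{f,T_\KK g}=\en[Rf,P_\KK Rg]$. This is symmetric in $f$ and $g$, and for $f=g$ it lies between $0$ and $\enorm{Rf}^2=\ip{f,Rf}$. Next, the range of $T_{\HH_m}$ lies in $\HH_m$. If $h=z^\top u$ and $T_{\HH_m}h=z^\top a$, then
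$(\Wx a)_j=\en[P_{\HH_m}Rh,z_j]=\en[Rh,z_j]=\ip{h,z_j}=(\Cx u)_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $P_m=P_{\HH_m}$ and $T_m=T_{\HH_m}$ for $m\le\infty$.

\smallskip\noindent\emph{Step 1: the limit operator.}
For $m\ge j$ we have $\enorm{(I-P_\infty)Rz_j}^2\le\rho(\HH_m)\to0$. So $Rz_j\in\HH_\infty$ for all $j$, and $\HH_\infty$ is invariant under $R$. By the spectral theorem it has an $\en$-orthogonal basis $(f_i)$ with $Rf_i=\mu_if_i$ and $\mu_1\ge\mu_2\ge\dots>0$, which we scale so that $\norm{f_i}=1$. By \eqref{eq:weak}, $\mu_i\en[f_i,g]=\ip{f_i,g}$ for $g\in\WW$. Hence the $f_i$ are orthonormal, $P_\infty g=\sum_i\ip{f_i,g}f_i$, and
\[
T_\infty=\textstyle\sum_i\mu_i\,f_i\otimes f_i .
\]
If $\HH_\infty\ne\WW$, its $\en$-orthogonal complement is nonzero and invariant. It then contains an eigenfunction $f$, and $\ip{f,z_j}=\en[Rf,z_j]=0$ for all $j$. When no such eigenfunction exists, we thus have $T_\infty=R$, and $(\mu_i,f_i)$ is the full list \eqref{eq:evd}. The remaining steps are the same in both cases.

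\smallskip\noindent\emph{Step 2: large dictionaries.}
The projectors $P_m$ converge to $P_\infty$ pointwise on $\WW$. Being contractions, they converge uniformly on compact sets. Since $R$ maps the unit ball of $\Lii$ into a compact subset of $\WW$,
\[
\Delta_m:=\norm{T_m-T_\infty}\to0 .
\]

\smallskip\noindent\emph{Step 3: large samples.}
Fix $m$. The functions averaged in \eqref{eq:emp} are $\pi'$-integrable by \eqref{eq:reweight}, so $(\ECx,\EWx)\to\overline w\,(\Cx,\Wx)$ almost surely. As $\Wx$ is invertible, $\EGx\to\Wx^{-1}\Cx$ when $(n,\gamma)\to(\infty,0)$. Let $\widehat T$ be the operator $z^\top u\mapsto z^\top\EGx u$ on the finite-dimensional space $\HH_m$. By Lemma \ref{lem:T} and continuity of eigenvalues,
\[
s:=\norm{\widehat T-T_m|_{\HH_m}}+\max_{i\in[m]}\abs{\nu_i-\mu_i(T_m)}\to0\quad\text{almost surely.}
\]
For every $i\in[m]$, \eqref{eq:minmax} gives
\begin{equation}\label{eq:val}
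\abs{\nu_i-\mu_i}\le\Delta_m+s .
\end{equation}
Scale $\ef_i$ to unit norm and expand it in an eigenbasis of $T_\infty$. The operator $T_\infty-\mu_iI$ multiplies each coefficient outside $F_i$ by a number of modulus at least $\gap_i$. Since $\widehat T\ef_i=\nu_i\ef_i$, we get
\begin{equation}\label{eq:vec}
\gap_i\,\sin\sphericalangle(\ef_i,F_i)\le\norm{(T_\infty-\mu_iI)\ef_i}\le\norm{(T_\infty-\widehat T)\ef_i}+\abs{\nu_i-\mu_i}\le2(\Delta_m+s).
\end{equation}

To conclude, take any $m\ge r$ with $\Delta_m\le\varepsilon/4$. For all large $n$ and small $\gamma$, we have $s\le\varepsilon/4$ with probability at least $1-\delta$, and then \eqref{eq:val} and \eqref{eq:vec} give \eqref{eq:all}. Applying \eqref{eq:all} with $\varepsilon$ replaced by
$\min\{\varepsilon,\ \mu_r/2,\ \varepsilon\mu_r^2/2,\ \varepsilon\min_{i\in[r]}\gap_i\}$
gives \eqref{eq:leading} as well, because then $\nu_i\ge\mu_r/2$ and $\abs{\el_i-\lambda_i}=\abs{\nu_i-\mu_i}/(\nu_i\mu_i)\le\varepsilon$ for $i\in[r]$.
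\end{proof}

The following remarks are not needed for the theorem. The first two concern a single dictionary of size $m$, for example a learned one, with span $\HH$.

\begin{remark}[All $m$ eigenpairs]\label{rem:learned}
Let $\KK=\spn(f_1,\dots,f_m)$, with the $f_i$ of \eqref{eq:evd}. Step 3 applies unchanged with $T_\KK=\sum_{i\in[m]}\mu_if_i\otimes f_i$ in place of $T_\infty$. From $\ip{f,(T_\HH-T_\KK)f}=\en[Rf,(P_\HH-P_\KK)Rf]$ and $\enorm{Rf}^2\le\norm f^2/\eta$, we see that \eqref{eq:val} and \eqref{eq:vec} hold with $\eta^{-1}\norm{P_\HH-P_\KK}_{\WW\to\WW}$ in place of $\Delta_m$. When this distance is small enough, \eqref{eq:leading} follows with $r=m$.
\end{remark}

\begin{remark}[A bound in terms of $\rho$]
If $\norm{\ef_i}=1$, then $\abs{v_i}^2\le1/\lambda_{\min}(\Cx)$, and Cauchy--Schwarz gives $\enorm{(R-T_\HH)\ef_i}^2\le\rho(\HH)\abs{v_i}^2$. Hence
\[
\norm{(R-\nu_iI)\ef_i}\le b:=s+\sqrt{\rho(\HH)/(\eta\,\lambda_{\min}(\Cx))},\qquad i\in[m].
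\]
If $\nu_i>0$ and $\mu_k$ is an eigenvalue of $R$ nearest to it, expanding $\ef_i$ in the basis \eqref{eq:evd} gives $\abs{\nu_i-\mu_k}\le b$ and $\gap_k\sin\sphericalangle(\ef_i,F_k)\le2b$.
\end{remark}

\begin{remark}[Known potential]
If the $z_j$ lie in the domain of $\GE$, one may form $\EWx$ by averaging $wz_i(\eta I-\GE)z_j$, as \cite{DKPP} also allows. We still have $\EGx\to\Wx^{-1}\Cx$, so the proof is the same, with complex scalars and the $\nu_i$ ordered by real part.
\end{remark}

\section{Optimality of the spectral features}\label{app:dnn}
\begin{proof}[Proof of Theorem \ref{thm:dnn}]
By \eqref{eq:reweight}, $(\ECx_k,\EWx_k,\widehat w_k)$ has mean $\overline w\,(\Cx,\Wx,1)$. The loss $\widehat\loss_\alpha$ is bilinear in these two independent triples, so its mean is $\overline w^2\loss_\alpha$.

Write $z_i=z_i^\theta$. For the lower bound we may assume that the $z_i$ are linearly independent, because such tuples are dense in $\WW^m$ and the formula for $\loss_\alpha$ is continuous there. Let $T=T_{\HH_m}$. Completing the square in the Frobenius norm,
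\begin{equation}\label{eq:square}
\loss_\alpha(\theta)=\norm{\Wx^{1/2}(\Lambda-\Wx^{-1})\Cx^{1/2}}_F^2+\alpha\norm{\Cx-\Ix}_F^2-\tr(\Wx^{-1}\Cx).
\end{equation}
By Lemma \ref{lem:T} and \eqref{eq:minmax}, $\tr(\Wx^{-1}\Cx)=\sum_{i\in[m]}\mu_i(T)$ and $\mu_i(T)\le\mu_i$. This proves the bound.

Suppose that equality holds and $\alpha>0$. Since the bound also holds for $\loss_0$, we get $\Cx=\Ix$. In particular the $z_i$ are independent, and \eqref{eq:square} forces $\Lambda=\Wx^{-1}=\Wx^{-1}\Cx$ and $\mu_i(T)=\mu_i$ for $i\in[m]$. After reordering, therefore, $\lambda_i^\theta=\lambda_i$ and $Tz_i=\mu_iz_i$. Assume by induction that $Rz_j=\mu_jz_j$ for $j<i$. The orthogonal complement of $z_1,\dots,z_{i-1}$ is invariant under $R$, contains $z_i$, and on it $\mu_iI-R\succeq0$. But $\ip{z_i,(\mu_iI-R)z_i}=\ip{z_i,(T-R)z_i}\le0$, so $Rz_i=\mu_iz_i$.

Conversely, the stated conditions give $\Cx=\Ix$ and $\Wx=\Lambda^{-1}$, so that $\loss_\alpha(\theta)=-\tr\Lambda=-\sum_{i\in[m]}\mu_i$.
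\end{proof}

\section{Counterexamples}\label{app:counter}
\begin{proof}[Proof of Proposition \ref{prop:counter}]
Here $\pi$ is the standard Gaussian measure and $C_c^\infty(\R)$ is dense in $\WW$. The eigenvalues are simple and the eigenfunctions are the Hermite polynomials, each of which is even or odd. So every normalized eigenfunction $f$ has $\int_0^\infty f^2d\pi=1/2$.

(i) Let $(g_k)$ be a dense sequence in $\WW$. Choose $z_j\in C_c^\infty(\R)$ one at a time, each outside the span of the previous ones, so that $\enorm{z_{4k}-g_k}\le1/k$ and $z_j$ is supported in $(0,\infty)$ when $4\nmid j$. Then $\HH_\infty=\WW$. Now rescale the $z_j$ so that $\enorm{Rz_j}\le2^{-j}$, which does not change the spaces $\HH_m$. By dominated convergence,
\[
\rho(\HH_m)\le\textstyle\sum_{j\ge1}\enorm{(I-P_{\HH_m})Rz_j}^2\to0 .
\]
Split $\HH_m=\HH'\oplus\HH''$ orthogonally in $\Lii$, where $\HH'=\spn\{z_j:j\le m,\ 4\nmid j\}$, so that $\dim\HH''\le m/4$. Let $\Pi,\Pi',\Pi''$ be the $\Lii$-orthogonal projectors onto these three spaces, and let $h_1,\dots,h_m$ be orthonormal eigenfunctions. Functions in $\HH'$ vanish outside $(0,\infty)$, so $\norm{\Pi'h_i}^2\le1/2$. By Bessel's inequality, $\sum_i\norm{\Pi''h_i}^2\le\dim\HH''$. Hence $\sum_i\norm{\Pi h_i}^2\le3m/4$, and for some $i$ we have $\sin^2\sphericalangle(h_i,\HH_m)=1-\norm{\Pi h_i}^2\ge1/4$.

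(ii) Take linearly independent odd functions in $C_c^\infty(\R)$ whose span is dense in the odd part of $\WW$, rescaled as above. Since $R$ preserves parity, the same argument gives $\rho(\HH_m)\to0$. Every odd function is orthogonal to the constant $f_1$.
\end{proof}

\end{document}
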